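# Output Perturbation in Differentially Private Distributed Strongly Convex Optimization: The Optimal Rate and an Exact Trade-Off on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under output perturbation, each of $n$ agents broadcasts its $d$-dimensional state plus Laplace noise of scale $\sigma_k$, and nothing else. This paper determines how much the noise must slow down any such algorithm, for smooth strongly convex costs on a fixed connected undirected graph. Let $S_k=\sum_{t\le k}\sigma_t^{-2}$. If $S_k$ is bounded, the states cannot converge in worst-case mean square. Otherwise, suppose that the agents' local estimates must have mean-square error $O(S_k^{-\alpha})$ with $\alpha>1$. Then $S_k$ times the total mean-square error of the states has limit superior at least $\alpha\kappa d$, where $\kappa\in[n,2n-2]$ is the value of an explicit linear program on the graph. An algorithm comes arbitrarily close to this constant when $\sigma_k$ is nondecreasing, the Hessian is Lipschitz, the graph and problem constants are known, and the sample sizes grow like $S_k^\chi$ with $\chi>\max\{\alpha/2,\alpha-1\}$. A small gradient perturbation gives it any prescribed privacy budget over infinitely many iterations. When only the states are required to converge, the best constant lies between $(n-1)d$ and $\kappa d$. The upper value is asymptotically exact on long paths and on graphs of growing connectivity.

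## I. Introduction

Agents that jointly minimize a sum of costs reveal their data through the states they exchange. A standard defense is output perturbation, in which every state is masked with noise before it is sent. Early schemes let the noise decay and give up exact convergence [2], [3]. Later schemes keep the noise and reduce the weight placed on neighbors' messages [4].

Wang and Zhang [1] combined the latter idea with time-varying sample sizes. They obtained convergence and a finite cumulative privacy budget for noise scales as large as $\sigma_k\sim k^\eta$, $\eta<1/2$. They also asked how the privacy noise affects the convergence rate. With the best step sizes, their Theorem 4 gives a mean-square error of order $k^{-(1-2\eta)/4}$, up to a logarithm. The method has since been extended to nonconvex costs and directed graphs [5], [6].

Related upper bounds are known for noisy links. Under bounded noise variance, state sharing gives $O(k^{-1/2})$ on time-varying graphs [7]. Exchanging further variables gives rates close to $k^{-1}$ [8] and asymptotic normality [9]. Row-stochastic networks are treated in [10]. Existing converses concern computation over channels of given capacity [11], [12], bit complexity [13], or agents that follow a prescribed Bayesian rule [14], [15].

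Output perturbation has a feature that these converses do not capture. The state is both the message and the quantity that must converge, so the available signal power is the optimization error itself. Two questions follow. (1) What is the best rate over all output-perturbation algorithms? (2) How does it depend on the network?

To answer them, we let each agent keep an unsent *estimate* in addition to its broadcast *state*. The two coincide in [1]. The contributions are as follows.

- **An exact trade-off on every graph.** For estimates with mean-square error $O(S_k^{-\alpha})$, $\alpha>1$, the optimal total state error is $\alpha\kappa(\mathcal G)d/S_k$ asymptotically, with $\kappa(\mathcal G)$ given by the linear program (2). The lower bound needs only smoothness and strong convexity. The upper bound needs nondecreasing noise, a Lipschitz Hessian, known problem constants and graph, and growing sample sizes. The constant does not depend on the condition number.
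- **A converse that accounts for relaying.** Ordinary cut-set bounds [11], [12] allow one transmission to disclose an agent's own information and to relay that of others. Lemma 3 shows when these tasks must be paid for separately. It is the reason the lower bound is exact.
- **The optimal state error under a finite privacy budget.** Under the same conditions, the best state error lies between $(n-1)d/S_k$ and $\kappa(\mathcal G)d/S_k$. Compared with [1], the exponent improves from $(1-2\eta)/4$ to the optimal $1-2\eta$, with slower sample growth and any prescribed budget.

Several ingredients are borrowed. Lemma 1 is the rectangle property of communication complexity [16]. The link code combines Schalkwijk–Kailath feedback coding [17], [18] with correction rounds in the spirit of [19]. The constraints of (2) are those of cooperative data exchange [20], except that the initial placement of the data is free. Modular quantization and quantized Newton steps appear in [21], [22], and the median of means goes back to [23].

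Section II formulates the problem. Section III proves the lower bounds. Section IV gives the algorithm and its privacy and convergence analyses. Section V contains examples, and Section VI concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm. $\mathbb B_R$ is the closed ball of radius $R$ about the origin. $x^{(1)}$ is the first coordinate of $x$, and $e_1$ is the first unit vector. $I$ and $\mathsf h$ denote mutual information and differential entropy, in nats. For $\rho\in\mathbb R^n$, $\rho(U)=\sum_{v\in U}\rho_v$. The letter $K$ denotes positive constants that do not depend on time and may change between occurrences.

## II. Problem formulation

### A. Distributed stochastic optimization

The agents are the vertices $\mathcal V=\{1,\dots,n\}$, $n\ge2$, of a connected undirected graph $\mathcal G$. For $U\subseteq\mathcal V$, let $\mathcal N[U]$ consist of $U$ and its neighbors, and let $\partial U=\mathcal N[U]\setminus U$. The agents seek the minimizer $x^*$ of

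$$f(x)=\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E[\ell_i(x,\xi_i)],\qquad x\in\mathbb R^d.$$

At iteration $k\ge1$, Agent $i$ receives a batch of $\gamma_k$ fresh independent copies of $\xi_i$. It can evaluate the sampled gradient $g_i(x,\xi)$ of a received sample at any point $x$. Different agents' samples are independent.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex, and $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** For all $x$, $\mathbb E[g_i(x,\xi_i)]=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma_g^2$.

**Assumption 3.** $\|x^*\|\le R$, and $\nabla^2f$ exists and is $H$-Lipschitz.

### B. Output-perturbation algorithms

Let $W_i$ be the private information of Agent $i$: its cost, its samples and its random coins. Let $\omega$ be a public random seed.

**Definition 1.** At iteration $k$ of an *output-perturbation algorithm*, Agent $i$ computes a state $x_{i,k}$ and an estimate $\hat x_{i,k}$. Both are measurable functions of $W_i$, $\omega$ and $\{y_{j,t}:j\in\mathcal N[i],\ t<k\}$. It then broadcasts

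$$y_{i,k}=x_{i,k}+n_{i,k}$$

to its neighbors. The noise $n_{i,k}$ is drawn after the state is fixed. Its coordinates are independent, with density $e^{-|u|/\sigma_k}/(2\sigma_k)$.

Memory and local computation are unrestricted. Algorithm 1 of [1] is a special case with $\hat x_{i,k}=x_{i,k}$. For a given set of problems, define the worst-case errors

$$X_k=\sup\sum_{i=1}^n\mathbb E\|x_{i,k}-x^*\|^2,\qquad \hat X_k=\sup\max_i\mathbb E\|\hat x_{i,k}-x^*\|^2.$$

Only algorithms for which these are finite at each $k$ are considered. Put

$$S_k=\sum_{t\le k}\frac1{\sigma_t^2},\qquad J_k=\sum_{t<k}\frac{X_t}{\sigma_t^2},\qquad \hat J_k=\sum_{t<k}\frac{\hat X_t}{\sigma_t^2}.\tag{1}$$

### C. Differential privacy

The following definition applies the adjacency relation of [1] at all iterations at once.

**Definition 2.** Two sample streams of Agent $i$ are *adjacent* if they differ in at most one sample per batch, and each differing pair satisfies $\|g_i(x,\xi)-g_i(x,\xi')\|_1\le C$ for all $x$. Let $\mathcal O$ consist of the infinite transcript and the other agents' private information. An algorithm is *$\varepsilon$-differentially private* if $\mathbb P\{\mathcal O\in\Upsilon\}\le e^\varepsilon\,\mathbb P'\{\mathcal O\in\Upsilon\}$ for every agent, every pair of adjacent streams and every measurable $\Upsilon$.

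This covers both eavesdroppers and semi-honest agents.

### D. The network constant

**Definition 3.** The *network constant* is $\kappa=\kappa(\mathcal G)=n+\min\rho(\mathcal V)$, where the minimum is over $\rho,r\in\mathbb R^n_{\ge0}$ satisfying

$$r(\mathcal V)=1,\qquad \rho(\partial U)\ge r(\mathcal V\setminus\mathcal N[U])\quad\text{for all nonempty }U\subseteq\mathcal V.\tag{2}$$

**Remark 1.** Each agent must disclose one unit of its own information, which accounts for the term $n$. The weight $r_v$ is the share of the digits of $x^*$ that are first announced by Agent $v$. Digits announced outside $\mathcal N[U]$ must still be relayed into $U$, and $\rho$ measures that traffic.

**Problem of interest.** Determine which asymptotic behaviors of $(X_k,\hat X_k)$ are attainable, with and without a finite privacy budget.

## III. Lower bounds for output perturbation

Fix costs satisfying Assumption 1, and cubes $\mathcal B_1,\dots,\mathcal B_n\subset\mathbb R^d$ of positive volume. In this section the set of problems consists of the tilted costs

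$$f_i(x)-\langle b_i,x\rangle,\qquad b_i\in\mathcal B_i,$$

with sampled gradients $g_i-b_i$. The cubes may be arbitrarily small. The algorithm may know all the untilted costs, and no privacy constraint is imposed.

**Theorem 1.** There is a constant $K$, depending only on $n,d,\mu,L$ and the cubes, with the following property. For every output-perturbation algorithm, every $k$ and every $\tau\in(0,1]$ with $\hat X_k\le\tau$,

$$J_k\ge(n-1)\,d\ln(1/\tau)-K,\tag{3}$$

$$\Big(\sqrt{J_k}+\sqrt{n\hat J_k}\Big)^2\ge\kappa\,d\ln(1/\tau)-K.\tag{4}$$

### A. Information held by an eavesdropper

Draw the $b_i$ independently and uniformly from their cubes, so that $W_1,\dots,W_n$ are independent. The minimizer now solves $\nabla f(x^*)=\sum_ib_i$. Let $\Pi_t$ consist of $\omega$ and all broadcasts up to time $t$, and write $\Pi=\Pi_{k-1}$. Put

$$\Lambda=\frac d2\ln\frac1\tau,\qquad Z=x^*+\sqrt\tau\,\nu,$$

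where $\nu$ is an independent standard Gaussian vector. Define

$$A_v=I(W_v;\Pi),\qquad r_v=\sum_{t<k}I(Z;y_{v,t}\mid\Pi_{t-1},y_{1,t},\dots,y_{v-1,t}).$$

By the chain rule, $r(\mathcal V)=I(Z;\Pi)$.

**Lemma 1.** Given $\Pi_{t-1}$, the pairs $(W_v,y_{v,t})$, $v\in\mathcal V$, are independent. Consequently $A_v=\sum_{t<k}I(W_v;y_{v,t}\mid\Pi_{t-1})$.

*Proof:* Given $\omega$ and $W=(W_1,\dots,W_n)$, the density of the broadcasts before time $t$ is a product of Laplace densities. Each factor depends on $W$ through one $W_v$ only. Hence the posterior of $W$ is a product measure. Moreover, $y_{v,t}$ is a function of $W_v$, $\Pi_{t-1}$ and fresh noise. The formula for $A_v$ follows from the chain rule. □

**Lemma 2.** For every $v$, $\mathsf h(b_v\mid\Pi)\le K-\Lambda$ and $A_v\ge\Lambda-K$. Also $r(\mathcal V)\ge\Lambda-K$.

*Proof:* Redraw $W_v$ from its conditional law given $\Pi$, keeping $\Pi$ and the other $W_u$ fixed. By Lemma 1, the joint law does not change. Let $b_v'$ and $x^{*\prime}$ be the new tilt and minimizer.

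For $u\ne v$, the estimate $\hat x_{u,k}$ is unchanged, and it has mean-square distance at most $\tau$ from both minimizers. Thus $\mathbb E\|x^*-x^{*\prime}\|^2\le4\tau$. Since $\|b_v-b_v'\|\le nL\|x^*-x^{*\prime}\|$,

$$\mathbb E\|b_v-\mathbb E[b_v\mid\Pi]\|^2=\tfrac12\mathbb E\|b_v-b_v'\|^2\le2n^2L^2\tau.$$

Lemma A.1(ii) gives the entropy bound, and $A_v\ge I(b_v;\Pi)\ge\Lambda-K$.

The minimizer is a $1/(n\mu)$-Lipschitz function of $\sum_ib_i$. So $Z$ can also be estimated from $\Pi$ with mean-square error $K\tau$, and $\mathsf h(Z\mid\Pi)\le K-\Lambda$. Finally, $\sum_ib_i$ has a bounded density and $\nabla f$ is Lipschitz. Hence $x^*$ and $Z$ have densities bounded by $K$, so $\mathsf h(Z)\ge-K$. □

### B. The cost of relaying

For nonempty $U\subsetneq\mathcal V$, let $\mathcal K_t^U$ consist of $\omega$, $W_U=(W_u)_{u\in U}$ and the broadcasts of $\mathcal N[U]$ up to time $t$. This is everything known inside $U$.

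**Lemma 3.** For any $\mathcal K^U_{t-1}$-measurable points $m_t$,

$$\sum_{v\in\partial U}\Big(\sum_{t<k}\frac{\mathbb E\|x_{v,t}-m_t\|^2}{2\sigma_t^2}-A_v\Big)\ge r(\mathcal V\setminus\mathcal N[U])-\frac12.\tag{5}$$

*Proof:* Write $B=\partial U$, $O=\mathcal V\setminus\mathcal N[U]$, $\mathcal K_t=\mathcal K_t^U$ and $\mathcal L_t=(\Pi_t,W_U)$. Then $\mathcal L_0=\mathcal K_0$, and $\mathcal L_t$ determines $\mathcal K_t$. We track the gap between what $\mathcal L_t$ and $\mathcal K_t$ reveal about $Z$.

*Step 1: The final gap is small.* The estimate of any agent in $U$ at time $k$ is $\mathcal K_{k-1}$-measurable. By data processing and Lemma A.1(ii),

$$I(Z;\mathcal L_{k-1})-I(Z;\mathcal K_{k-1})\le I(Z;x^*\mid\mathcal K_{k-1})\le\frac d2\ln\Big(1+\frac1d\Big)\le\frac12.$$

Given $\mathcal K_{t-1}$, the broadcasts $y_{U,t}$ are known vectors plus fresh noise, so they add no information. The chain rule therefore gives

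$$\sum_{t<k}\Big[I(Z;y_{O,t}\mid\mathcal L_{t-1},y_{B,t})+I(Z;y_{B,t}\mid\mathcal L_{t-1})-I(Z;y_{B,t}\mid\mathcal K_{t-1})\Big]\le\frac12.\tag{6}$$

All terms are finite, since $I(Z;x^*)<\infty$.

*Step 2: Distant broadcasts widen the gap.* Add $y_{U,t}$ to the conditioning in the first term of (6), which does not change it. Expand this term over $v\in O$ in increasing order.

The summand for $v$ is $I(Z;y_{v,t}\mid\Pi_{t-1},D)$, where $D$ consists of variables of other agents and includes $y_{<v,t}=(y_{1,t},\dots,y_{v-1,t})$. By Lemma 1, $y_{v,t}$ is independent of $D$ given $\Pi_{t-1}$. Hence

$$I(Z;y_{v,t}\mid\Pi_{t-1},D)=I(Z,D;y_{v,t}\mid\Pi_{t-1})\ge I(Z;y_{v,t}\mid\Pi_{t-1},y_{<v,t}).$$

So the first terms of (6) sum to at least $r(O)$.

*Step 3: Closing the gap takes extra power.* By the chain rule,

$$\begin{aligned}I(Z;y_{B,t}\mid\mathcal K_{t-1})-I(Z;y_{B,t}\mid\mathcal L_{t-1})&\le I(\mathcal L_{t-1};y_{B,t}\mid\mathcal K_{t-1})\\&=I(W,\mathcal L_{t-1};y_{B,t}\mid\mathcal K_{t-1})-I(W;y_{B,t}\mid\mathcal L_{t-1}).\end{aligned}$$

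By Lemma A.1(i), the first term on the last line is at most $\sum_{v\in B}\mathbb E\|x_{v,t}-m_t\|^2/(2\sigma_t^2)$. By Lemma 1, the second equals $\sum_{v\in B}I(W_v;y_{v,t}\mid\Pi_{t-1})$. Summing over $t$ and substituting into (6) gives (5). □

*Proof of Theorem 1:* The chain rule and Lemma A.1(i), with center $x^*$, give $I(W;\Pi\mid x^*)\le J_k/2$. Conditioning on $x^*$ is the same as conditioning on $\sum_ib_i$. Therefore Lemma 2 gives

$$I(W;\Pi\mid x^*)\ge\mathsf h\Big(b_1,\dots,b_{n-1}\Bigm|\sum_ib_i\Big)-\sum_{v<n}\mathsf h(b_v\mid\Pi)\ge(n-1)\Lambda-K.$$

This proves (3).

For (4), let $F_v=\sum_{t<k}\sigma_t^{-2}\mathbb E\|x_{v,t}-x^*\|^2$, so that $\sum_vF_v\le J_k$. Define

$$\rho_v=\tfrac12\Big(\sqrt{F_v}+\sqrt{\hat J_k}\Big)^2-A_v+\tfrac12.$$

Apply Lemma 3 with $m_t$ equal to the estimate of one agent in $U$. Minkowski's inequality yields $\rho(\partial U)\ge r(\mathcal V\setminus\mathcal N[U])$. The choice $U=\mathcal V\setminus\{v\}$ shows that $\rho_v\ge0$.

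Thus $(\rho,r)$ satisfies (2) apart from the normalization of $r$, and so $\rho(\mathcal V)\ge(\kappa-n)\,r(\mathcal V)$. By Lemma 2,

$$\tfrac12\sum_v\Big(\sqrt{F_v}+\sqrt{\hat J_k}\Big)^2\ge n\Lambda+(\kappa-n)\Lambda-K.$$

One more application of Minkowski's inequality gives (4). □

**Remark 2.** The quantity $J_k$ also has a privacy meaning. Compare the true transcript with one simulated from $x^*$ alone, as $x^*$ plus noise. Jointly with all the data, their Kullback–Leibler divergence before time $k$ is at most $J_k/2$, by Lemma A.1(i). Accurate states therefore limit what is revealed beyond $x^*$. Inequality (3) shows that this limit must grow without bound.

The term $\hat J_k$ appears in (4) because a state near $x^*$ tells a poorly informed neighbor something about $x^*$ at no cost. On a long path this effect is negligible.

**Theorem 2.** Let $\mathcal G$ be a path with $n\ge7$ vertices, and let $m=\lceil\sqrt n\rceil$. In the setting of Theorem 1,

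$$J_k\ge\frac{3n-6m-1}{2(1+m^{-1/2})^2}\,d\ln(1/\tau)-K.$$

*Proof:* Number the vertices along the path. Let $m_t^j$ be the conditional mean of $x^*$ given $\mathcal K_{t-1}^{\{1,\dots,j\}}$, and put

$$D_j=\sum_{t<k}\sigma_t^{-2}\mathbb E\|x^*-m_t^j\|^2,\qquad F_j^{\to}=\sum_{t<k}\sigma_t^{-2}\mathbb E\|x_{j,t}-m_t^{j-1}\|^2.$$

The conditioning grows with $j$ and determines $x_{v,t}$ for every $v\le j$. By orthogonality,

$$\sqrt{F_j^\to}\le\sqrt{F_j}+\sqrt{D_{j-1}-D_j},\qquad D_m\le\min_{v\le m}F_v\le J_k/m.$$

Summing over $m<j\le n-m$ and telescoping gives $\sum_jF_j^\to\le(1+m^{-1/2})^2J_k$. The same bound holds for the mirror-image quantities $F_j^{\leftarrow}$.

Lemma 3, applied on both sides of $j$, gives

$$\tfrac12(F_j^\to+F_j^\leftarrow)\ge2A_j+r(\mathcal V)-r_j-1.$$

By Lemma 2, the sum of the right sides over these $j$ is at least $(3n-6m-1)\Lambda-K$. □

**Corollary 1.** Every output-perturbation algorithm satisfies the following.

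1. If $S_k$ is bounded, then $X_k\not\to0$.
2. If $S_k\to\infty$, then $\limsup S_kX_k\ge(n-1)d$. On a path, $\limsup S_kX_k\ge(3/2-O(n^{-1/4}))\,nd$.
3. If $S_k\to\infty$ and $\hat X_k=O(S_k^{-\alpha})$ with $\alpha>1$, then $\limsup S_kX_k\ge\alpha\kappa d$.

*Proof:* For the first two claims, replace the estimates by the states, so that $\hat X_k\le X_k$. If $S_k$ is bounded and $X_k\to0$, then $J_k$ is bounded, contradicting (3).

Now let $S_k\to\infty$ and $\limsup S_kX_k=c<\infty$. Since $\sigma_t^{-2}/S_t\le\ln(S_t/S_{t-1})$, we have $J_k\le(c+o(1))\ln S_k$. Claim 2 follows from (3) and Theorem 2 with $\tau=(c+1)/S_k$. In claim 3, $\hat J_k$ is bounded, and (4) applies with $\tau=KS_k^{-\alpha}$. □

## IV. A differentially private algorithm matching the lower bound

Fix $\alpha>1$, $\varepsilon>0$ and $\delta\in(0,1]$. The agents know $\mathcal G,\mu,L,H,R,C$ and the sequences $\sigma_k,\gamma_k$. The worst-case errors now range over all problems satisfying Assumptions 1–3 with the given constants.

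**Assumption 4.** The sequence $\sigma_k$ is nondecreasing, $S_k\to\infty$, and $\gamma_k\ge c_\gamma S_k^\chi$ for some $c_\gamma>0$ and $\chi>\max\{\alpha/2,\alpha-1\}$.

### A. Algorithm design

The algorithm has four layers. Small displacements of a state carry real numbers. These carry symbols, the symbols are added over the network, and the sums drive a Newton-type iteration.

**1) Signalling through the state.** A *window* is a run of consecutive iterations, and its *weight* is $w=\sum\sigma_k^{-2}$, summed over the window. In each window one agent is the sender, and the others set their states equal to their estimates. Estimates lie in $\mathbb B_R$ and do not change within a window.

To send a *pulse* $u\in\mathbb R$, Agent $i$ uses

$$x_{i,k}=\hat x_i+\varphi_k(u/\sqrt w)\,e_1,\qquad\varphi_k(a)=-\sigma_k\operatorname{sgn}(a)\ln(1-|a|/\sigma_k).$$

A listener with estimate $\hat x$ decodes it as

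$$\hat u=w^{-1/2}\sum_k\sigma_k^{-1}\operatorname{sgn}\big(y^{(1)}_{i,k}-\hat x^{(1)}\big).$$

To send a *loud bit*, Agent $i$ uses the state $\hat x_i$ for 0 and the state $3Re_1$ for 1. A listener decodes 1 if $\sum_k\sigma_k^{-1}\operatorname{sgn}(y^{(1)}_{i,k}-2R)>0$, and 0 otherwise.

The sender knows its own broadcasts and runs the decoders too. On a loud bit, it obtains the same result as every neighbor. On a pulse, it obtains the same result as every neighbor whose estimate equals its own. Lemmas 4 and 5 concern the sender's decoding.

**Lemma 4.** Condition on the past at the start of a window.

1. If $|u|\le\sigma_1\sqrt w/2$, then $\zeta=\hat u-u$ is centered and $\mathbb Ee^{t\zeta}\le e^{t^2/2}$ for all $t$. The displacement of the state is at most $(|u|/\sqrt w)\big(1-|u|/(\sigma_1\sqrt w)\big)^{-1}$.
2. A loud bit is misdecoded with probability at most $e^{-c^2w/2}$, where $c=\sigma_1(1-e^{-R/\sigma_1})$.

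*Proof:* For Laplace noise $\xi$ of scale $\sigma$, $\mathbb E\operatorname{sgn}(a+\xi)=\operatorname{sgn}(a)(1-e^{-|a|/\sigma})$. Each sign in $\hat u$ therefore has mean $u/(\sigma_k\sqrt w)$, and $\mathbb E\hat u=u$. Hoeffding's lemma gives the exponential bound. The displacement bound follows from $-\ln(1-x)\le x/(1-x)$.

For a loud bit, each sign has mean at least $1-e^{-R/\sigma_k}\ge c/\sigma_k$ in the correct direction. Hoeffding's inequality completes the proof. □

**2) Sending a symbol.** Let $h\in(0,1/4]$, let $p$ be a prime, and let $j$ be an integer that sets the reliability. A symbol $a\in\{0,\dots,p-1\}$ is sent in two stages.

In the first stage, put $T=\lceil2\ln(p\ln p)/h\rceil$, $c_t=p(1-h)^{t/2}$ and $\hat a_0=0$. For $t=0,\dots,T-1$, send $u_t$ and update the decoded value by

$$u_t=\sqrt h\,\frac{a-\hat a_t}{c_t},\qquad\hat a_{t+1}=\hat a_t+\sqrt h\,c_t\hat u_t.$$

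If some $|u_t|$ would exceed $j$, the sender uses zero for that pulse and for the rest of the stage. Let $\hat a$ be the symbol nearest to $\hat a_T$.

In the second stage, for $l=1,\dots,j$, send $u=l(\ln p)(a-\hat a)$. Then replace $\hat a$ by the symbol nearest to $\hat a+\hat u/(l\ln p)$.

**Lemma 5.** Suppose that $p$ is large enough given $h$, that $j$ is large enough given $h$ and $p$, and that Lemma 4(1) applies to every pulse. Then every pulse satisfies $|u|\le jp\ln p$ and $\mathbb Eu^2\le\beta$, for a prescribed allowance $\beta\in[h/j,2h]$. The allowances sum to at most

$$\beta_0=\frac{2\ln(p\ln p)+h}{1-h}+2h.$$

The final $\hat a$ differs from $a$ with probability at most $2e^{-j^2}$.

*Proof:* Define $v_0=a/p$ and

$$v_{t+1}=\sqrt{1-h}\,v_t-\sqrt{h/(1-h)}\,\zeta_t,\qquad\zeta_t=\hat u_t-u_t.$$

Until the sender stops, $v_t=(a-\hat a_t)/c_t$. In all cases $u_t^2\le hv_t^2$. By Lemma 4,

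$$\mathbb Ev_t^2\le\frac1{1-h},\qquad\mathbb P\{|v_t|\ge1+x\}\le2e^{-x^2/4}.$$

Give each first-stage pulse the allowance $h/(1-h)$. Since $c_T\le1/\ln p$, the first stage ends with a wrong symbol with probability at most

$$2e^{-(\frac12\ln p-1)^2/4}+2Te^{-(j-1)^2/4}\le p^{-4}.$$

After round $l$ of the second stage, the error probability is at most $2e^{-l^2(\ln p)^2/8}\le p^{-4(l+1)}$. The pulse of round $l$ vanishes unless $\hat a$ is wrong, so

$$\mathbb Eu^2\le(lp\ln p)^2p^{-4l}\le h2^{-l}.$$

Give it the allowance $h\max\{2^{-l},1/j\}$. These allowances sum to at most $2h$. The case $l=j$ gives the final error bound. □

**3) Adding over the network.**

**Lemma 6.** There are integers $N$ and $N'\le(1+\delta/8)\kappa N$ with the following property. For every prime $p>n$, if each agent holds a vector in $\mathbb F_p^N$, then a fixed sequence of $N'$ error-free symbol broadcasts gives every agent the sum of the vectors.

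*Proof:* Take a rational optimal solution $(\rho,r)$ of (2). Fix an integer $T_0$, and choose $N$ so that all $Nr_v$ and $N\rho_v/T_0$ are integers.

Assign $Nr_v$ coordinates to Agent $v$. For each of them, use a spanning tree rooted at $v$. Every agent broadcasts the sum over its subtree, after its children have done so. This takes $nN$ broadcasts in total. Afterwards, all of $\mathcal N[v]$ know the sums assigned to $v$.

Next run $T_0+n-1$ rounds, in each of which Agent $v$ broadcasts $N\rho_v/T_0$ symbols. Represent these rounds by an acyclic network with the following edges:

- from a source to a node $o_v$, with capacity $Nr_v$;
- from $o_v$ to $(u,0)$ for $u\in\mathcal N[v]$, with capacity $N$;
- from $(v,t)$ to $(v,t+1)$, with capacity $N$;
- from $(v,t)$ to a node $[v,t]$, with capacity $N\rho_v/T_0$;
- from $[v,t]$ to $(u,t+1)$ for each neighbor $u$ of $v$, with capacity $N$.

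Suppose that a cut separating the source from $(i,T_0+n-1)$ has capacity below $N$. Let $U_t$ be the set of $v$ for which $(v,t)$ lies on the sink side. No edge of capacity $N$ is cut, so $U_0\supseteq U_1\supseteq\cdots\ni i$. The source edges contribute at least $Nr(\mathcal N[U_0])$.

At least $T_0$ rounds have $U_t=U_{t+1}$. Each of them contributes at least

$$\frac N{T_0}\rho(\partial U_t)\ge\frac N{T_0}r(\mathcal V\setminus\mathcal N[U_t])\ge\frac N{T_0}r(\mathcal V\setminus\mathcal N[U_0]).$$

The total is at least $N$, a contradiction.

Lemma A.2 now gives a linear code that delivers $N$ symbols to every agent. The $N$ symbols on the source edges are an invertible function of the messages, so they may be taken to be the sums. The edges of capacity $N$ are implemented by remembering or listening. Hence $N'=nN+(1+(n-1)/T_0)(\kappa-n)N$, and it suffices to take $T_0$ large. □

**4) From sums to the minimizer.** Put $q=\lfloor p/n\rfloor$ and $Q=q^N$. Suppose that each agent holds an integer $a_i$ and writes $a_i\bmod Q$ as $N$ digits in base $q$. The digit sums are smaller than $p$. One run of Lemma 6 therefore gives every agent $\sum_ia_i\bmod Q$.

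A *call* is such a run, together with a point $z$, a coordinate $l$, a mesh $\Delta$ and a guess $G$. An input $a_i$ is *valid* if $|a_i\Delta-\partial_lf_i(z)|\le2\Delta$. The *result* is $\Delta$ times the integer congruent to $\sum_ia_i$ modulo $Q$ that is nearest to $G/\Delta$. If $Q>8n$ and all inputs are valid, then

$$|G-\partial_lf(z)|\le Q\Delta/4\quad\Longrightarrow\quad|\text{result}-\partial_lf(z)|\le2n\Delta.\tag{7}$$

Only the total gradient has to be small here. The local gradients may be arbitrarily large.

**Lemma 7.** Let $\theta=(1+16n\sqrt d\,L/\mu)/Q<1$. Under Assumptions 1 and 3, there is a rule that chooses each call, and an output in $\mathbb B_R$, from the earlier results, with two properties.

1. The meshes $\Delta_m$ are fixed in advance, and $\Delta_m\ge\theta^{m/d}/K$.
2. If all inputs to the first $m$ calls are valid, then the output after $m$ calls is within $K\theta^{m/d}$ of $x^*$.

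*Proof:* By (7), repeating a call with the previous result as the guess multiplies the error bound by $8n/Q<1$. Since $\|\nabla f(z)\|\le nL(\|z\|+R)$, a predetermined number of calls gives $\nabla f(z)$ to any prescribed accuracy on $\mathbb B_{R+1}$.

Choose $R_0\in(0,1]$ with $\sqrt d(3H+1)R_0\le n\mu/(2Q)$. Finitely many projected gradient steps give $x^0\in\mathbb B_R$ with $\|x^0-x^*\|\le R_0$. Take forward differences of step $R_0$ at $x^0$, using gradients accurate to $R_0^2/2$. They give a matrix $M$ with $\|M-\nabla^2f(x)\|\le n\mu/(2Q)$ whenever $\|x-x^*\|\le R_0$. For such $x$,

$$\|M^{-1}\|\le\frac2{n\mu},\qquad\|I_d-M^{-1}\nabla^2f(x)\|\le\frac1Q.$$

Now suppose that $\|x^t-x^*\|\le R_t=\theta^tR_0$. Make $d$ calls at $x^t$, with guess 0 and mesh $4nLR_t/Q$. By (7), they return a vector $g$ with $\|g-\nabla f(x^t)\|\le8n^2\sqrt d\,LR_t/Q$. Let $x^{t+1}$ be the projection of $x^t-M^{-1}g$ onto $\mathbb B_R$. Then

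$$\|x^{t+1}-x^*\|\le\frac{R_t}Q+\frac{16n\sqrt d\,L}{\mu Q}R_t=R_{t+1}.$$

Output the latest iterate, or 0 during the initialization. If wrong results make $M$ singular, use the identity matrix instead. □

**5) Schedule.** Put

$$P=(1+\delta/2)\alpha\kappa d,\qquad\lambda=\frac2{\alpha d}\ln\frac1\theta.$$

Choose $h$ so that $1/(1-h)\le1+\delta/8$ and $e^{2h}(1+\delta/2)\le1+\delta$. As $p\to\infty$, we have $\beta_0/\ln p\to2/(1-h)$ and $\lambda/\ln p\to2N/(\alpha d)$. Since $(1+\delta/8)^2<1+\delta/2$, we can fix $p$ large enough for Lemmas 5–7 and such that

$$N'\beta_0/P<\lambda.\tag{8}$$

Let $s_j=e^{\lambda j}$, so that $\theta^{2j/d}=s_j^{-\alpha}$. *Epoch $j$* consists of the iterations with $s_j<S_k\le s_{j+1}$. It is divided into windows by cutting the corresponding range of $\ln S_k$, which has length $\lambda$, into intervals.

The last intervals carry the pulses of one call, with reliability parameter $j$. A pulse with allowance $\beta$ receives length $\beta/P$. By (8), a length bounded away from zero remains. It is divided equally among the $O(j)$ loud bits in Steps 2 and 3 of Algorithm 1 below.

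A window covering $s<S_k\le se^b$ has weight

$$w\ge s(e^b-1)-\sigma_1^{-2}.\tag{9}$$

So every window in epoch $j$ has $w\ge s_j/(Kj)$ when $j$ is large. In particular, the amplitude condition of Lemma 4 then holds.

**6) Private gradient readings.** In epoch $j$, each agent splits the iterations of epoch $j-1$ into $2j^3$ groups of equal size, discarding any remainder. Let $\underline\gamma_j$ be the smallest batch size in epoch $j-1$.

A *reading* of $\partial_lf_i(z)$ uses $j^2$ groups that have not been used before. It is the median of the group means of the $l$th coordinate of $g_i(z,\xi)$, plus Laplace noise of scale

$$\frac{2j^2(j+1)C}{\varepsilon\,\underline\gamma_j}.\tag{10}$$

The agent's input to a call is a reading divided by the mesh and rounded to the nearest integer.

---

**Algorithm 1.** Each agent keeps a flag and a *record* of its inputs and decoded results for past calls. Its estimate is the output that Lemma 7 assigns to this record, and it is updated after Steps 3 and 4.

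**Initialization.** All states and estimates are 0 until an epoch $j_0$, chosen so that the groups are nonempty and Lemmas 4 and 5 apply from then on. All flags start at 1, and the initial records are arbitrary.

**For each epoch** $j\ge j_0$:

1. *Audit.* For each $m<j$, take a new reading at the point and coordinate of call $m$ in the record. Set the flag to 1 if the reading differs from $a_{i,m}\Delta_m$ by more than $\frac j{j+1}\Delta_m$, where $a_{i,m}$ is the recorded input.
2. *Alarm.* Copy the flag into an alarm bit, and reset the flag to 0. For $n-1$ rounds, the agents in turn send their alarm bits as loud bits. An agent that decodes a 1 from a neighbor sets its alarm bit to 1.
3. *Restart.* Agents whose alarm bit is 1 redo calls $1,\dots,j-1$ with new readings, sending each symbol as $\lceil\log_2p\rceil$ loud bits. The other agents send zeros and keep their records.
4. *Progress.* Perform call $j$ with a new reading, sending each symbol as in Lemma 5.

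In Steps 2–4, a sender sets its flag to 1 whenever its own decoding of a bit or symbol differs from what it sent.

---

### B. Privacy analysis

**Theorem 3.** Algorithm 1 is $\varepsilon$-differentially private over infinitely many iterations.

*Proof:* Between adjacent streams, each group mean used in epoch $j$ changes by at most $C/\underline\gamma_j$. So does the median of these means. By (10), each reading is a Laplace mechanism with budget $\varepsilon/(2j^2(j+1))$, and an agent takes at most $2j$ readings in epoch $j$.

The samples of Agent $i$ affect the run only through its readings. Once the other agents' data and all other randomness are fixed, each query is determined by the earlier readings. Lemma A.3 bounds the total budget by $\sum_{j\ge1}\varepsilon/(j(j+1))=\varepsilon$. □

**Remark 3.** The finite budget in Theorem 3 comes from the gradient perturbation (10). The output noise provides the different guarantee of Remark 2, which covers all the data.

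### C. Convergence analysis

**Theorem 4.** Under Assumptions 1–4, Algorithm 1 satisfies

$$\hat X_k=O(S_k^{-\alpha}),\qquad\limsup_{k\to\infty}S_kX_k\le(1+\delta)\,\alpha\kappa d.$$

Moreover, all states and estimates converge to $x^*$ almost surely.

*Proof:* Let $\epsilon_j=1/(2(j+2)^2)$. Let $\mathcal E_j$ be the event that all flags are 0 at the end of epoch $j$, and that every reading in that epoch has error at most $\epsilon_j\min_{m\le j}\Delta_m$.

*Step 1: $\mathcal E_j$ is very likely, whatever happened earlier.* By Lemma 7, the tolerance for a reading is at least $s_j^{-\alpha/2}/(Kj^2)$. Since $\sigma_k\ge\sigma_1$, epoch $j-1$ contains at least $s_j/K$ iterations. Each group therefore has at least $s_j^{1+\chi}/(Kj^3)$ samples, and these are independent of the query point.

Because $1+\chi>\alpha$, Chebyshev's inequality shows that, for large $j$, a group mean misses half the tolerance with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-j^2/8}$.

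The scale (10) is $O(j^3s_j^{-\chi})$, and $\chi>\alpha/2$. So the Laplace noise exceeds half the tolerance with probability $O(e^{-j^2})$.

A flag equals 1 at the end of the epoch only if its owner misdecoded one of its own transmissions in that epoch. Lemmas 4 and 5 and (9) bound this probability by $O(e^{-j^2})$. Altogether,

$$\mathbb P(\mathcal E_j^c)=O(je^{-j^2/8}).\tag{11}$$

*Step 2: Clear flags imply correct records.* We show by induction that, if all flags are 0 at the end of an epoch, then all agents hold the same results, and these are the true results for their recorded inputs.

Under this hypothesis, no loud bit of the epoch was misdecoded. Every alarm bit therefore equals the maximum of the flags after the audit. If the maximum is 1, as it is in epoch $j_0$, the restart builds correct records. If it is 0, all flags were 0 at the end of the previous epoch, and the induction hypothesis applies.

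In both cases, all estimates agree during the progress step. Every neighbor then decodes as the sender does, and no sender found an error. So call $j$ is also correct.

*Step 3: Accuracy and silence.* On $\mathcal E_j$, each recorded input was either rounded from a reading of epoch $j$ or passed the audit of epoch $j$. Hence

$$|a_{i,m}\Delta_m-\partial_{l_m}f_i(z_m)|\le\Big(\frac j{j+1}+\epsilon_j\Big)\Delta_m,\qquad m\le j,\tag{12}$$

where $z_m$ and $l_m$ are the point and coordinate of call $m$. All inputs are thus valid. By Lemma 7, the estimates at the end of epoch $j$ are within $Ks_j^{-\alpha/2}$ of $x^*$.

Now consider $\mathcal E_{j-1}\cap\mathcal E_j$. We have

$$\frac{j-1}j+\epsilon_{j-1}+\epsilon_j\le\frac j{j+1}.$$

So (12) for epoch $j-1$ shows that every audit in epoch $j$ is passed. No loud 1 is sent and no restart occurs. The estimates stay within $Ks_j^{-\alpha/2}$ of $x^*$ throughout epoch $j$.

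Outside this event, the estimates and the loud states are bounded. By (11), $\hat X_k=O(S_k^{-\alpha})$, and $X_k=O(S_k^{-\alpha})$ in loud windows.

*Step 4: The cost of a pulse.* Consider a pulse with allowance $\beta$, in a window covering $s<S_k\le se^b$. Here $b=\beta/P\le2h$. By (9), $w\ge(1-o(1))sb$. Lemmas 4 and 5 give

$$S_k\,\mathbb E\big[\varphi_k(u/\sqrt w)^2\big]\le(1+o(1))\frac{se^b\beta}{sb}\le(1+o(1))e^{2h}P.$$

Only one agent is displaced from its estimate, and $\hat X_k=o(1/S_k)$. Minkowski's inequality gives $\limsup S_kX_k\le e^{2h}P\le(1+\delta)\alpha\kappa d$. All these bounds are uniform over the problem class.

Finally, by (11) and the Borel–Cantelli lemma, almost surely $\mathcal E_j$ holds for all large $j$. Pulse displacements are $O(j^{3/2}s_j^{-1/2})$, which tends to zero. This proves almost-sure convergence. □

The two halves combine into the main result.

**Corollary 2.** Consider all problems satisfying Assumptions 1–3 with given constants.

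1. Let $\alpha>1$, and let Assumption 4 hold. Over all output-perturbation algorithms with $\hat X_k=O(S_k^{-\alpha})$,
$$\inf\ \limsup_{k\to\infty}S_kX_k=\alpha\,\kappa(\mathcal G)\,d.$$
2. Let $\sigma_k$ be nondecreasing, $S_k\to\infty$, and $\gamma_k\ge c_\gamma S_k^\chi$ with $\chi>1/2$. Over all output-perturbation algorithms,
$$(n-1)\,d\le\inf\ \limsup_{k\to\infty}S_kX_k\le\kappa(\mathcal G)\,d.$$

For every $\varepsilon>0$, both statements remain true when only $\varepsilon$-differentially private algorithms are allowed.

*Proof:* The class contains all sufficiently small tilts of $f_i(x)=\mu\|x\|^2/2$ with exact gradients, so Corollary 1 applies. For the upper bounds, use Theorems 3 and 4 and let $\delta\to0$. In part 2, also let $\alpha\to1$. □

**Remark 4.** The Lipschitz Hessian is needed only for the sharp constant. Without it, replace the rule of Lemma 7 by projected gradient steps of size $1/(nL)$, starting from $x^0=0$ and $R_0=R$. Each step contracts the error bound by $1-\mu/L+8n\sqrt d/Q$, which is at most $\theta=1-\mu/(2L)$ for large $Q$. Choose $P$ large enough for (8). The same proofs then give $\varepsilon$-differential privacy and $X_k=O(1/S_k)$ under Assumptions 1, 2 and 4 and $\|x^*\|\le R$.

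## V. Examples

**General graphs.** For every connected graph, $n\le\kappa\le2(n-1)$. To see the upper bound, put all of $r$ on the root of a spanning tree, and put $\rho=1$ on its other non-leaf vertices. If the root is outside $\mathcal N[U]$, then a tree path from the root to $U$ meets $\partial U$ at such a vertex. So the two bounds in Corollary 2(2) never differ by more than a factor of two.

**Well-connected graphs.** Taking $\rho=0$ in (2) shows that $\kappa=n$ exactly when some vertex is adjacent to all the others. If the vertex connectivity is $\ell$, then $\rho\equiv1/\ell$ is feasible, so $\kappa\le n(1+1/\ell)$. As $\ell\to\infty$, the optimal state error per agent is therefore $(1+o(1))\,d/S_k$.

**Paths.** For a path with $n\ge4$ vertices, $\kappa=3n/2-1$. The choice $r_1=r_n=1/2$, with $\rho=1/2$ on the inner vertices, is feasible. Conversely, (2) gives

$$\rho_2+\rho_{n-1}\ge1+r(\{3,\dots,n-2\}),\qquad\rho_j\ge(1-r_j)/2\quad(3\le j\le n-2),$$

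so $\rho(\mathcal V)\ge(n-2)/2$. The optimal scheme announces half of the digits at each end of the path, and each relay combines the two opposite streams. By Corollaries 1 and 2, the optimal state error per agent is $(3/2+o(1))\,d/S_k$ as $n\to\infty$, even with no requirement on the estimates.

**Comparison with the existing work.** Take $\sigma_k=bk^\eta$ and $\gamma_k=\lceil ak^\gamma\rceil$, as in [1]. For $0\le\eta<1/2$, $S_k\sim k^{1-2\eta}/((1-2\eta)b^2)$. The table lists the best guarantees for the mean-square state error.

| | Output perturbation in [1] | Algorithm 1 | Lower bound |
|---|---|---|---|
| $0\le\eta<1/2$ | $k^{-(1-2\eta)/4}\ln k$ | $k^{-(1-2\eta)}$ | $k^{-(1-2\eta)}$ |
| $\eta=1/2$ | no rate | $1/\ln k$ | $1/\ln k$ |
| $\eta>1/2$ | no rate | not applicable | no convergence |

For $\eta<1/2$, Algorithm 1 needs $\gamma+\eta>1/2$, whereas the conditions of Corollary 1 in [1] imply $\gamma+\eta>2/3$. For $\eta=1/2$, any $\gamma>0$ suffices. On the other hand, the algorithm of [1] is far simpler and uses only local weights.

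## VI. Concluding remarks

For smooth strongly convex problems, the noise in an output-perturbation algorithm acts through the single quantity $S_k$. Under the assumptions of Corollary 2, the optimal state error has order $1/S_k$. When the estimates must converge at a faster polynomial rate in $S_k$, the optimal constant is given on every connected graph by the linear program (2). A finite cumulative privacy budget does not change that constant.

The results are asymptotic. Algorithm 1 uses a large alphabet and global knowledge of the graph, and its transient may be very long. When only the states are required to converge, the constant has been determined within a factor of two in general, and asymptotically on paths and on graphs of growing connectivity. Its exact value on an arbitrary graph remains open, as do the corresponding constants for directed and time-varying graphs.

## Appendix A. Lemmas

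**Lemma A.1** ([24]).

(i) Suppose that, given $(D,\mathcal K)$, the vector $y$ equals $x$ plus independent Laplace noise of scale $\sigma$ in each coordinate, where $x$ is a function of $(D,\mathcal K)$. Then, for every $\mathcal K$-measurable $m$,
$$I(D;y\mid\mathcal K)\le\mathbb E\|x-m\|^2/(2\sigma^2).$$
The right side also bounds the expected divergence from the conditional law of $y$ to the Laplace law centered at $m$.

(ii) If $Z\in\mathbb R^d$ can be estimated from $\mathcal K$ with mean-square error at most $v$, then $\mathsf h(Z\mid\mathcal K)\le\frac d2\ln(2\pi ev/d)$.

Part (i) is the variational bound on mutual information, together with the fact that two Laplace laws at distance $a$ have divergence $|a|/\sigma-1+e^{-|a|/\sigma}\le a^2/(2\sigma^2)$. Part (ii) is the maximum-entropy property of the Gaussian law.

**Lemma A.2** ([25], [26]). Consider a finite acyclic network with integer capacities, one source and $n$ sinks. If every cut between the source and any sink has capacity at least $N$, then, over any finite field with more than $n$ elements, a linear network code delivers $N$ source symbols to every sink.

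**Lemma A.3** ([27]). Adding Laplace noise of scale $\Delta/\varepsilon_t$ to a real query of sensitivity $\Delta$ is $\varepsilon_t$-differentially private. An adaptively chosen sequence of such mechanisms with fixed budgets is $\sum_t\varepsilon_t$-differentially private, and so is any post-processing of it. The bound passes from finite to infinite sequences by the monotone class theorem.
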